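\documentclass[leqno,12pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A Wiener-type criterion for the targets reached by Heaviside feedback in the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $y_t=\Delta(uy)$ in a bounded Lipschitz domain, we determine the targets $y_1\ge0$ which the feedback $u\in aH(y-y_1)$ reaches from above in finite time. The necessary and sufficient condition is the convergence of a capacitary integral over the sublevel sets of $y_1$. The feedback is time optimal among the controllers $0\le u\le a$ whose trajectories stay above the target, and the integral, when large, is the leading term of $a$ times the minimal time. With a moving threshold, and initial data above it, the criterion extends to monotone Lipschitz absorption.
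\end{abstract}

\section{Introduction}\label{s1}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with Lipschitz boundary. We study the system
\begin{equation}\label{sys}
\begin{array}{ll}
\displaystyle\frac{\partial y}{\partial t}-\Delta(uy)+f(x,y)=0&\mbox{in }Q=(0,T)\times\Omega,\\[3mm]
y(0)=y_0&\mbox{in }\Omega,\\[1mm]
uy=0&\mbox{on }(0,T)\times\partial\Omega,
\end{array}
\end{equation}
with controllers in $\mathcal U=\{u\in L^\infty(Q);\ u\ge0\}$. To steer $y_0$ to a state $y_1\le y_0$, Hrinca \cite{H} uses the feedback
\begin{equation}\label{fb0}
u\in aH(y-y_1),\qquad a>0,
\end{equation}
where $H(r)=0$ for $r<0$, $H(0)=[0,1]$ and $H(r)=1$ for $r>0$. The target is required there to satisfy $y_1\ge\alpha>0$, and the control time obtained blows up as $\alpha\to0$.

No element of $H^1_0(\Omega)$ has such a lower bound, so the targets which respect the Dirichlet condition are left out. Some restriction is needed, however. If $f\equiv0$ and $y_1\equiv0$, the closed loop is the heat equation, which never reaches the target. This leads to the following problem.
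\begin{itemize}
\item[(P)] {\it Which targets $y_1\ge0$ does the Heaviside feedback reach in finite time, and how long does it take?}
\end{itemize}

The answer involves the set function
\begin{equation}\label{muE}
\mu(E)=\sup\left\{\int_Ev^2dx;\ v\in H^1_0(\Omega),\ \int_\Omega|\nabla v|^2dx=1\right\}.
\end{equation}
By Maz'ya's theorem \cite[Chapter 2]{M}, $\mu(E)$ agrees within a factor $4$ with the supremum of $|E\cap K|/{\rm cap}(K,\Omega)$ over compact sets $K\subset\Omega$ of positive capacity.

Suppose that $f\equiv0$ and that $y_0\ge y_1\ge0$ are distinct elements of $L^2(\Omega)$. We prove that the feedback \eqref{fb0} reaches $y_1$ in finite time if and only if
\begin{equation}\label{W}
\int_0^1\mu(\{y_1<r\})\,\frac{dr}r<\infty .
\end{equation}
This condition does not involve $y_0$, and no regularity of $y_1$ is assumed. We also prove that no controller $0\le u\le a$ which keeps $y\ge y_1$ arrives earlier, and we give upper and lower bounds for the arrival time with the same leading term. For interior zeros in dimension one, \eqref{W} becomes Szeg\H o's condition that $\log y_1$ be locally integrable. If $f$ is monotone and Lipschitz, the same criterion holds once the threshold in \eqref{fb0} is allowed to move and $y_0$ lies above its initial position. Nothing is claimed about trajectories which go below the threshold.

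For $f\equiv0$ the closed loop is the continuum Zhang model of self-organized criticality, with critical state $y_1$ (see \cite{BBDR}). Finite-time absorption for this model and for the related Bak--Tang--Wiesenfeld model is studied in \cite{B}, \cite{G}, \cite{RW}. In those results the jump of the nonlinearity is bounded away from zero, whereas here the jump is $ay_1(x)$. For $z_t=\Delta\beta(z)$, with $\beta$ independent of $x$, D\'\i az and D\'\i az \cite{DD} showed that $\int_0ds/\beta(s)<\infty$ is sufficient for extinction, and necessary if $\beta$ is continuous. Theorem \ref{t3} below extends their criterion to a class of nonlinearities which are only measurable in $x$.

Degenerate coefficients have been studied in depth for a different equation, $v_t-\Delta v+b(x)v^q=0$ with $0<q<1$. Sufficient conditions for extinction were found by Kondratiev and V\'eron \cite{KV}, Belaud, Helffer and V\'eron \cite{BHV}, and Belaud and Shishkov \cite{BS1}, \cite{BS2}. Our upper bound combines their idea of summing reciprocals of level-dependent eigenvalues with the $H^{-1}$ and semigroup estimates of R\"ockner and Wang \cite{RW}. The main new point is the matching lower bound for an arbitrary target. The extremals in \eqref{muE} are superharmonic in all of $\Omega$, and are comparable to one fixed function up to a power of $\mu(E)$. As a result, the times spent at different levels add up, whatever the geometry of the sublevel sets.

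\bigskip\noindent{\bf Notation.} We write $|\cdot|_p$ for the norm of $L^p(\Omega)$, and $(\cdot,\cdot)$ both for the scalar product of $L^2(\Omega)$ and for the pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$. The Dirichlet Laplacian has domain $D(\Delta)=\{v\in H^1_0(\Omega);\ \Delta v\in L^2(\Omega)\}$. We set
$$P_t=e^{t\Delta},\qquad G=(-\Delta)^{-1},\qquad\|v\|_{-1}^2=(v,Gv).$$
The first eigenvalue of $-\Delta$ is $\lambda_1$, and $\phi>0$ is its eigenfunction with $|\phi|_1=1$. For measurable $w:\Omega\to[0,1]$, let
$$\mu(w)=\sup\left\{\int_\Omega wv^2dx;\ v\in H^1_0(\Omega),\ |\nabla v|_2=1\right\}\le\frac1{\lambda_1},$$
so that $\mu(E)=\mu(1_E)$. Unless stated otherwise, $C,C_0,C_1,\dots$ denote positive constants depending only on $\Omega$.

\section{The main results}\label{s2}

We assume that $f:\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$ and that, for some $L\ge0$,
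\begin{equation}\label{hf}
f(x,0)=0,\qquad0\le f(x,r)-f(x,s)\le L(r-s)\quad\mbox{for }s\le r.
\end{equation}
The data satisfy
\begin{equation}\label{hy}
y_0,y_1\in L^2(\Omega),\qquad y_1\ge0.
\end{equation}

When absorption is present, we have to depart from \cite{H}. If $f(\cdot,y_1)\not\equiv0$, no controller makes $y_1$ an equilibrium, because $uy_1+Gf(\cdot,y_1)$ cannot vanish. Moreover, if $f(x,y)=Ly$, nonnegative solutions satisfy $(y(T),\phi)\le e^{-LT}(y_0,\phi)$, so $y_0\ge y_1$ does not suffice for controllability in a given time. We therefore take as threshold the solution $\theta$ of
\begin{equation}\label{theta}
\frac{\partial\theta}{\partial t}+f(x,\theta)=0\ \mbox{ in }Q,\qquad\theta(T)=y_1,
\end{equation}
which satisfies $y_1\le\theta\le e^{LT}y_1$. We assume that
\begin{equation}\label{h0}
y_0\ge\theta(0),\qquad y_0\not\equiv\theta(0),
\end{equation}
and use the feedback
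\begin{equation}\label{fb}
u\in aH(y-\theta)\quad\mbox{a.e. in }Q.
\end{equation}
If $f\equiv0$, then $\theta\equiv y_1$ and \eqref{fb} is \eqref{fb0}.

\begin{definition}\label{def}\rm A pair $u\in\mathcal U$, $y\in L^2(Q)\cap C([0,T];H^{-1}(\Omega))$ is a {\it trajectory} of \eqref{sys} if
$$Gy(t)+\int_0^t\big(uy+Gf(\cdot,y)\big)ds=Gy_0,\qquad0\le t\le T.$$
It has {\it no undershoot} if $y\ge\theta$ a.e. in $Q$. We call $y$ a {\it closed-loop solution} if, for some $u$ satisfying \eqref{fb}, the pair $(u,y)$ is a trajectory with no undershoot.
\end{definition}

Set
\begin{equation}\label{I}
m_0=(y_0-\theta(0),\phi)>0,\qquad I=\int_0^{m_0}\mu(\{y_1<r\})\,\frac{dr}r .
\end{equation}
Since $\mu$ is bounded, $I$ is finite if and only if \eqref{W} holds.

\begin{theorem}\label{t1} Let $a,T>0$ and assume \eqref{hf}--\eqref{h0}. There is a constant $C$, depending only on $\Omega$, such that the following hold.
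\begin{itemize}
\item[\rm(i)] There is a unique closed-loop solution $y$.
\item[\rm(ii)] If $I<\infty$ and $aT\ge I+C\sqrt{1+I}$, then $y(T)=y_1$.
\item[\rm(iii)] If some trajectory $(\bar u,\bar y)$ with no undershoot satisfies $\bar u\le a$ and $\bar y(T)=y_1$, then $I<\infty$ and
$$aT\ge I-C\big(\sqrt{1+I}+LT\big).$$
\end{itemize}
In particular, $y_1$ can be reached at time $T$ with no undershoot if and only if \eqref{W} holds. In that case the feedback \eqref{fb} reaches it for all large $a$.
\end{theorem}

If $f\equiv0$, the closed-loop solution is defined for all $t\ge0$. We then set
$$T_*=\inf\{t>0;\ y(t)=y_1\}\in(0,\infty].$$

\begin{theorem}\label{t2} Let $f\equiv0$, assume \eqref{hy} and \eqref{h0}, and let $y$ be the closed-loop solution.
\begin{itemize}
\item[\rm(i)] Every trajectory $(\bar u,\bar y)$ with no undershoot and with $\bar u\le a$ satisfies
$$0\le G(y(t)-y_1)\le G(\bar y(t)-y_1)\quad\mbox{for all }t.$$
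Hence no such trajectory reaches $y_1$ before $T_*$.
\item[\rm(ii)] $T_*$ is finite if and only if \eqref{W} holds, and then
\begin{equation}\label{time}
|aT_*-I|\le C\sqrt{1+I}.
\end{equation}
\item[\rm(iii)] Let $m(t)=(y(t)-y_1,\phi)$. For $0<t<T_*$,
\begin{equation}\label{rate}
|at-F(t)|\le C\sqrt{1+F(t)},\qquad F(t)=\int_{m(t)}^{m_0}\mu(\{y_1<r\})\,\frac{dr}r.
\end{equation}
\end{itemize}
\end{theorem}

The criterion is explicit in the following cases.

\begin{corollary}\label{cor} {\rm(a)} Let $\Omega=(-1,1)$ and $0\le y_1\in L^2(\Omega)$. Suppose that, for some $p<2$, we have $y_1(x)\ge\exp(-(1-|x|)^{-p})$ near $x=\pm1$. Then \eqref{W} holds if and only if $\log y_1\in L^1_{\rm loc}(\Omega)$.

{\rm(b)} Let $\Gamma$ be either $\partial\Omega$ or a nonempty smooth compact submanifold of $\Omega$, without boundary, of codimension $n\ge1$. Let
$$y_1(x)=\exp\big(-q({\rm dist}(x,\Gamma))\big),$$
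where $q:(0,\infty)\to[0,\infty)$ is nonincreasing. Then \eqref{W} holds if and only if $\int_0^{1/2}q(\rho)\sigma(\rho)d\rho<\infty$, where
$$\sigma(\rho)=\left\{\begin{array}{ll}
1&\mbox{if }\Gamma\subset\Omega,\ n=1,\\
\rho\log(1/\rho)&\mbox{if }\Gamma\subset\Omega,\ n=2,\\
\rho&\mbox{if }\Gamma\subset\Omega,\ n\ge3,\mbox{ or if }\Gamma=\partial\Omega.
\end{array}\right.$$
\end{corollary}

Thus $\exp(-{\rm dist}(x,\Gamma)^{-p})$ satisfies \eqref{W} exactly for $p<1$ if $\Gamma$ is an interior hypersurface, and exactly for $p<2$ in the other cases. In the borderline example $\Omega=(-1,1)$, $f\equiv0$, $y_1=e^{-1/|x|}$, the target is never reached, but the convergence is doubly exponential:
\begin{equation}\label{ex}
\log\log\frac1{m(t)}\sim at\quad\mbox{as }t\to\infty .
\end{equation}

The same estimates apply to other heterogeneous filtration equations.

\begin{theorem}\label{t3} Let $w:\Omega\times[0,\infty)\to[0,1]$ be a Borel function, nondecreasing in its second variable, and let $0\le z_0\in L^2(\Omega)$, $z_0\not\equiv0$. Suppose that $z,\eta\in L^2_{\rm loc}([0,\infty);L^2(\Omega))$ are nonnegative and solve
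$$\frac{\partial z}{\partial t}=\Delta\eta,\qquad z=\eta\,w(x,\eta),$$
in the sense that $Gz(t)+\int_0^t\eta\,ds=Gz_0$. Then $z$ vanishes in finite time if and only if
\begin{equation}\label{W2}
\int_0^1\mu(w(\cdot,r))\,\frac{dr}r<\infty .
\end{equation}
Estimates \eqref{time} and \eqref{rate} hold with $a=1$, with $m(t)=(z(t),\phi)$ and $m_0=m(0)$, and with $\mu(w(\cdot,r))$ in place of $\mu(\{y_1<r\})$.
\end{theorem}

If $w$ is independent of $x$ and $\beta$ is the inverse of $r\mapsto rw(r)$, Fubini's theorem turns \eqref{W2} into the condition $\int_0ds/\beta(s)<\infty$ of \cite{DD}. In that homogeneous case, \cite{DD} does not need our monotonicity assumption on $w$.

\section{The proof of Theorem \ref{t1}}\label{s3}

For a trajectory $(u,y)$, put $z=y-\theta$, $z_0=y_0-\theta(0)$, $\eta=uy/a$ and
$$g(\zeta)=f(x,\theta+\zeta)-f(x,\theta).$$
Then, with $h=g(z)$,
\begin{equation}\label{eq}
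Gz(t)+\int_0^t(a\eta+Gh)\,ds=Gz_0.
\end{equation}
Whenever $z,\eta,h\in L^2(Q)$ satisfy \eqref{eq} for a.e. $t$, the function $Gz$ belongs to $H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(\Delta))$. By the Lions--Magenes lemma, $z$ has a representative in $C([0,T];H^{-1}(\Omega))$, the function $\|z\|_{-1}^2$ is absolutely continuous, and
\begin{equation}\label{en}
\frac12\frac d{dt}\|z\|_{-1}^2=-a(\eta,z)-(h,Gz).
\end{equation}
Taking the scalar product of \eqref{eq} with $-\Delta\psi$ gives also
\begin{equation}\label{test}
\frac d{dt}(z,\psi)=a(\eta,\Delta\psi)-(h,\psi),\qquad\psi\in D(\Delta).
\end{equation}

\begin{lemma}\label{l1} There is a unique closed-loop solution.
\end{lemma}

\begin{proof} The conditions $y\ge\theta$ and \eqref{fb} imply
\begin{equation}\label{cl}
\eta\ge0,\qquad z=(\eta-\theta)^+.
\end{equation}
Conversely, given \eqref{cl}, we recover them by setting $u=a\eta/y$ where $y>0$ and $u=0$ elsewhere. So we must solve \eqref{eq} and \eqref{cl} with $h=g(z)$.

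Let $\vartheta,\zeta\in L^2(Q)$, and consider the auxiliary problem of finding $z,\eta\in L^2(Q)$ such that
\begin{equation}\label{aux}
\mbox{\eqref{eq} holds with }h=g(\zeta),\qquad z=(\eta-\vartheta)^+.
\end{equation}
Let $(z,\eta)$ and $(\bar z,\bar\eta)$ be solutions for the data $(\vartheta,\zeta)$ and $(\bar\vartheta,\bar\zeta)$. Since $(r-s)(r^+-s^+)\ge(r^+-s^+)^2$, we have
$$2(\eta-\bar\eta,z-\bar z)\ge|z-\bar z|_2^2-|\vartheta-\bar\vartheta|_2^2.$$
Apply \eqref{en} to the difference. With $\omega=2L^2/(a\lambda_1)$, Young's inequality gives
$$\frac d{dt}\|z-\bar z\|_{-1}^2+a|z-\bar z|_2^2\le a|\vartheta-\bar\vartheta|_2^2+\frac a2|\zeta-\bar\zeta|_2^2+\omega\|z-\bar z\|_{-1}^2.$$
In the norm $[v]^2=\int_0^Te^{-\omega t}|v(t)|_2^2dt$, it follows that
\begin{equation}\label{stab}
[z-\bar z]^2\le[\vartheta-\bar\vartheta]^2+\tfrac12[\zeta-\bar\zeta]^2.
\end{equation}
Taking $\vartheta=\bar\vartheta=\theta$, $\zeta=z$ and $\bar\zeta=\bar z$ proves uniqueness.

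For existence, define $J$ on $H^{-1}(\Omega)$ by $J(z)=\frac a2|z|_2^2$ if $0\le z\in L^2(\Omega)$, and $J(z)=+\infty$ otherwise. This function is convex and lower semicontinuous. For $v\in H^1_0(\Omega)$, the inclusion $-a\Delta v\in\partial J(z)$ says that $z$ minimizes $\frac12|\xi|_2^2-(v,\xi)$ over $\xi\ge0$, that is, $z=v^+$.

Assume first that $0\le\vartheta\in C_c^\infty(Q)$. In the problem
$$z'+\partial J(z)\ni a\Delta\vartheta-g(\zeta),\qquad z(0)=z_0,$$
the right side is in $L^2(0,T;H^{-1}(\Omega))$ and $J(z_0)<\infty$. By Brezis' theorem \cite[Theorem 3.6]{Br}, there is a solution $z\in H^1(0,T;H^{-1}(\Omega))$. This solves \eqref{aux} with $\eta\in L^2(0,T;H^1_0(\Omega))$. By \eqref{stab}, the map $\zeta\mapsto z$ is a strict contraction of $L^2(Q)$, so we may take $\zeta=z$.

For this solution $\eta\ge0$. Indeed, for a.e. $t$, both $z(t)$ and $g(z(t))$ vanish where $\eta(t)<0$. The nonnegative function $s\mapsto(z(s),\eta^-(t))$ therefore vanishes at $s=t$, and so
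$$0=(z'(t),\eta^-(t))=a|\nabla\eta^-(t)|_2^2\quad\mbox{for a.e. }t.$$

Now choose $0\le\vartheta_n\in C_c^\infty(Q)$ converging to $\theta$ in $L^2(Q)$, and let $(z_n,\eta_n)$ be the solutions just constructed. By \eqref{stab}, $z_n$ converges in $L^2(Q)$ to some $z\ge0$. We have
$$0\le\eta_n\le z_n+\vartheta_n,\qquad\int_Q(z_n+\vartheta_n-\eta_n)z_n\,dx\,dt=0.$$
Along a subsequence, $\eta_n$ converges weakly in $L^2(Q)$ to some $\eta$. Both relations pass to the limit and give \eqref{cl}. Equation \eqref{eq}, with $h=g(z)$, passes to the limit as well.
\end{proof}

We shall use the intrinsic ultracontractivity of $P_t$ on a bounded Lipschitz domain (see \cite{DS} and \cite[Sections 4.2 and 4.6]{D}). It provides positive constants $k,C_0,c_0$, depending only on $\Omega$, such that for $0\le v\in L^2(\Omega)$,
\begin{align}
P_tv&\le C_0t^{-k}(v,\phi)\phi,\qquad0<t\le1,\label{iu1}\\
Gv&\ge c_0(v,\phi)\phi.\label{iu2}
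\end{align}

\begin{lemma}\label{l2} Let $0\le w\le1$, $\mu(w)>0$ and $\lambda=1/\mu(w)$. There is $\psi\in D(\Delta)$ such that
$$-\Delta\psi=\lambda w\psi,\qquad\phi\le\psi\le C_1(\lambda/\lambda_1)^k\phi.$$
\end{lemma}

\begin{proof} By compactness, the supremum defining $\mu(w)$ is attained at some $\psi\ge0$, and $-\Delta\psi=\lambda w\psi$. Rescale $\psi$ so that $c_0\lambda_1(\psi,\phi)=1$. By \eqref{iu2},
$$\psi=G(\lambda w\psi)\ge c_0(-\Delta\psi,\phi)\phi=\phi.$$
Next, $\frac d{dt}(e^{\lambda t}P_t\psi)=\lambda e^{\lambda t}P_t((1-w)\psi)\ge0$, so $\psi\le e^{\lambda t}P_t\psi$. Taking $t=\lambda_1/\lambda\le1$ in \eqref{iu1} gives the upper bound, with $C_1=e^{\lambda_1}C_0/(c_0\lambda_1)$.
\end{proof}

The next two lemmas share the following setting. The functions $z,\eta,h\in L^2(Q)$ satisfy \eqref{eq}, with $z_0\not\equiv0$, and
$$z\ge0,\qquad\eta\ge0,\qquad0\le h\le Lz.$$
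By \eqref{test}, the continuous function $m(t)=(z(t),\phi)$ is nonincreasing, and $m_0=m(0)>0$. Since $m=\lambda_1(Gz,\phi)$ and $Gz\ge0$, we have $m(t)=0$ only if $z(t)=0$. We are also given measurable functions $w_r:\Omega\to[0,1]$, nondecreasing in $r>0$, and we set
$$\mu_r=\mu(w_r),\qquad F=\int_{m(T)}^{m_0}\mu_r\,\frac{dr}r.$$

\begin{lemma}\label{l3} Assume that, at almost every point of $Q$,
\begin{equation}\label{A}
w_r\eta\le z+e^{LT}r\quad\mbox{for all }r>0.
\end{equation}
Then $F<\infty$ and $aT\ge F-C(\sqrt{1+F}+LT)$.
\end{lemma}

\begin{proof} Put $\tilde m=e^{-LT}m$ and $\tilde a=a+L/\lambda_1$. Fix $r$ with $\mu_r>0$. Let $\lambda$ and $\psi$ be given by Lemma \ref{l2} for $w=w_r$, and set $K=C_1(\lambda_1\mu_r)^{-k}\ge1$. Consider
$$M(t)=(z(t),\psi)+e^{LT}r|\psi|_1.$$
By \eqref{test}, \eqref{A} and $\lambda\ge\lambda_1$,
$$M'=-a\lambda(w_r\eta,\psi)-(h,\psi)\ge-(a\lambda+L)M\ge-\tilde a\lambda M.$$
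Lemma \ref{l2} gives $\tilde m\le e^{-LT}M\le K(\tilde m+r)$. Hence, if $s<t$ and $\tilde m(t)=r$, then $\tilde m(s)\le2Kr\,e^{\tilde a\lambda(t-s)}$. Equivalently,
\begin{equation}\label{step}
\tilde a(t-s)\ge\mu_r\log\frac{\tilde m(s)}r-\mu_r\log(2K).
\end{equation}

We now group the levels $r$ according to the size of $\mu_r$. For $0<\varepsilon\le1$ and $j=0,1,\dots$, let
$$A_j=\big\{r\in(\tilde m(T),\tilde m(0));\ e^{-(j+1)\varepsilon}<\lambda_1\mu_r\le e^{-j\varepsilon}\big\}.$$
As $\mu_r$ is monotone, these sets are disjoint intervals. They cover the part of $(\tilde m(T),\tilde m(0))$ where $\mu_r>0$. Let $T_j$ be the measure of $\{t\in[0,T];\ \tilde m(t)\in A_j\}$, so that $\sum_jT_j\le T$.

Given $r<r'$ in $A_j$, choose $s<t$ with $\tilde m(s)=r'$ and $\tilde m(t)=r$. Then $t-s\le T_j$. Also $\mu_r\ge e^{-\varepsilon}\mu_\rho$ for all $\rho\in A_j$, and
$$\mu_r\log(2K)\le C(1+j\varepsilon)e^{-j\varepsilon}.$$
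Insert these bounds in \eqref{step}, and let $r,r'$ tend to the endpoints of $A_j$. We get
$$\tilde aT_j\ge e^{-\varepsilon}\int_{A_j}\mu_\rho\frac{d\rho}\rho-C(1+j\varepsilon)e^{-j\varepsilon}.$$
This holds trivially if $A_j$ has at most one point. Since $\sum_j(1+j\varepsilon)e^{-j\varepsilon}\le3/\varepsilon$, summation yields
$$\tilde aT\ge e^{-\varepsilon}\int_{\tilde m(T)}^{\tilde m(0)}\mu_\rho\frac{d\rho}\rho-\frac C\varepsilon.$$
Now $\tilde m(T)\le m(T)$, and $\int_{\tilde m(0)}^{m_0}\mu_\rho\,d\rho/\rho\le LT/\lambda_1$. Therefore $F$ is finite and
$$aT\ge(1-\varepsilon)F-\frac C\varepsilon-\frac{2LT}{\lambda_1}.$$
It remains to take $\varepsilon=(1+F)^{-1/2}$.
\end{proof}

\begin{lemma}\label{l4} Assume that, at almost every point of $Q$,
\begin{equation}\label{B}
z\le w_r\eta\quad\mbox{for all }r>\eta .
\end{equation}
If $m(T)>0$, then $aT\le F+C\sqrt{1+F}$.
\end{lemma}

\begin{proof} Of the bounds on $h$, only $h\ge0$ will be used. After rescaling time we may thus take $a=1$, and we may assume $T>1$. Note that \eqref{B} implies $z\le\eta$. Put
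$$N(t)=|\nabla\phi|_2\|z(t)\|_{-1}\ge m(t)>0.$$
By \eqref{en}, $N$ is absolutely continuous and nonincreasing, and
\begin{equation}\label{dN}
(\eta,z)\le-\frac{N'}N\,\|z\|_{-1}^2 .
\end{equation}

We first bound $N(1)$. The function $V=Gz$ satisfies $V_t-\Delta V=z-\eta-Gh\le0$. By Duhamel's formula and \eqref{iu1},
$$V(1)\le P_1Gz_0\le C_0\lambda_1^{-1}m_0\phi.$$
Pairing with $z(1)\ge0$ gives $\|z(1)\|_{-1}^2\le C_0\lambda_1^{-1}m_0^2$. Hence, for some $C_2\ge1$,
\begin{equation}\label{R}
N(t)\le R:=C_2m_0,\qquad1\le t\le T.
\end{equation}

Next, fix $t$ outside a null set, and let $r\ge N=N(t)$. Write $z=z_1+z_2$, where $z_1=z1_{\{\eta<r\}}$ and $z_2=z1_{\{\eta\ge r\}}$. By \eqref{B}, $z_1^2\le w_r\eta z_1$. So for $v\in H^1_0(\Omega)$ we have $(z_1,v)^2\le(\eta,z_1)\int_\Omega w_rv^2dx$, which gives
\begin{equation}\label{z1}
\|z_1\|_{-1}^2\le\mu_r(\eta,z_1).
\end{equation}
For $z_2$ we use the identity $G=\int_0^\tau P_s\,ds+P_\tau G$ with $0<\tau\le1$. By \eqref{iu1},
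$$\|z_2\|_{-1}^2\le\tau|z_2|_2^2+C_0\lambda_1^{-1}\tau^{-k}(z_2,\phi)^2.$$
The terms on the right satisfy
$$|z_2|_2^2\le(\eta,z_2),\qquad(z_2,\phi)\le N,\qquad(z_2,\phi)\le\frac{|\phi|_\infty}r(\eta,z_2).$$
With $\kappa=1/(k+1)$ and $\tau=(N/r)^\kappa$, we obtain
\begin{equation}\label{z2}
\|z_2\|_{-1}^2\le C(N/r)^\kappa(\eta,z_2).
\end{equation}
By \eqref{z1}, \eqref{z2} and the triangle and Cauchy--Schwarz inequalities,
$$\|z\|_{-1}^2\le\big(\mu_r+C(N/r)^\kappa\big)(\eta,z).$$
Together with \eqref{dN}, this shows that, for a.e. $t$ and every $r\ge N(t)$,
\begin{equation}\label{ode}
1\le-\big(\mu_r+C(N/r)^\kappa\big)\frac{N'}N.
\end{equation}

Let $0<\varepsilon\le1$ and $\rho(s)=R(s/R)^{1/(1+\varepsilon)}$, so that $s\le\rho(s)\le R$ for $0<s\le R$. By \eqref{R} we may take $r=\rho(N(t))$ in \eqref{ode} for $t\ge1$. Integrating over $(1,T)$, we find
\begin{align*}
T-1&\le\int_{N(T)}^R\Big(\mu_{\rho(s)}+C(s/R)^{\kappa\varepsilon/(1+\varepsilon)}\Big)\frac{ds}s\\
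&\le(1+\varepsilon)\int_{\rho(N(T))}^R\mu_r\frac{dr}r+\frac{2C}{\kappa\varepsilon}.
\end{align*}
Since $\rho(N(T))\ge m(T)$, the last integral is at most $F+\lambda_1^{-1}\log C_2$. Thus $T\le(1+\varepsilon)F+C/\varepsilon$, and we take $\varepsilon=(1+F)^{-1/2}$.
\end{proof}

We can now complete the proof of Theorem \ref{t1}. Part (i) is Lemma \ref{l1}. For the other two parts, take $w_r=1_{\{y_1<r\}}$. By \eqref{hf}, every trajectory with no undershoot has $0\le g(z)\le Lz$, and so fits the setting of the last two lemmas.

The closed-loop solution satisfies \eqref{B}. This is clear where $z=0$. Where $z>0$ we have $\eta=z+\theta$, so $r>\eta$ implies $y_1\le\theta<r$ and $w_r\eta=\eta\ge z$. If $y(T)\ne y_1$, then $m(T)>0$, and Lemma \ref{l4} gives $aT\le I+C\sqrt{1+I}$ because $F\le I$. After increasing $C$, this proves (ii).

For the trajectory in (iii), $\eta=\bar u\bar y/a\le z+\theta\le z+e^{LT}y_1$, so \eqref{A} holds. Here $m(T)=0$, hence $F=I$, and Lemma \ref{l3} gives (iii).\hfill$\Box$

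\section{The proofs of the remaining results}\label{s4}

\begin{proof}[Proof of Theorem \ref{t2}] Part (ii) follows from Theorem \ref{t1} with $L=0$. Part (iii) follows from Lemmas \ref{l3} and \ref{l4} on the interval $(0,t)$, since the closed-loop solution satisfies both \eqref{A} and \eqref{B}.

To prove (i), we use the classical obstacle problem. For $W\in H^1_0(\Omega)$, let $\mathcal R(W)$ minimize $|\nabla v|_2$ among the $v\in H^1_0(\Omega)$ with $v\ge W$. Then
$$\mathcal E(W)=\tfrac12|\nabla\mathcal R(W)|_2^2$$
is half the squared distance in $H^1_0(\Omega)$ from $W$ to the cone $\{v\le0\}$. So $\mathcal E$ is convex and of class $C^1$, with gradient $\mathcal R$. The Lewy--Stampacchia inequality (see \cite[Chapter 5]{R}) states that
$$0\le-\Delta\mathcal R(W)\le(-\Delta W)^+\quad\mbox{for }W\in D(\Delta).$$

Let $u$ be the closed-loop controller. Take $W(t)=G(y(t)-\bar y(t))$, extended by $0$ for $t<0$, and put $\nu(t)=-\Delta\mathcal R(W(t))$. Then $W'=\bar u\bar y-uy$ for $t>0$, and $0\le\nu\le(y-\bar y)^+$. In particular, $\nu\in L^2(Q)$. By convexity,
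$$\mathcal E(W(s))-\mathcal E(W(s-\tau))\le\big(\nu(s),W(s)-W(s-\tau)\big).$$
Integrate over $s\in(0,t)$, divide by $\tau$, and let $\tau\downarrow0$. This gives
$$\mathcal E(W(t))\le\int_0^t(\nu,\bar u\bar y-uy)\,ds.$$
Where $\nu>0$ we have $y>\bar y\ge y_1$, hence $u=a$ and $\bar u\bar y\le uy$. Therefore $\mathcal E(W(t))=0$, that is, $W(t)\le0$. Finally, $G(y(t)-y_1)\ge0$ because $y\ge y_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}] With $\ell=\log^+(1/y_1)$, the integral in \eqref{W} equals $\int_0^\infty\mu(\{\ell>s\})ds$.

(a) Every $v\in H^1_0(-1,1)$ satisfies $v(x)^2\le\frac12(1-x^2)|v'|_2^2$. Using this bound and the test function $1-|x|$, we get
\begin{equation}\label{1d}
\frac12\int_E(1-|x|)^2dx\le\mu(E)\le\frac12\int_E(1-x^2)dx.
\end{equation}
Hence the integral in \eqref{W} lies between $\frac12\int(1-|x|)^2\ell\,dx$ and $\frac12\int(1-x^2)\ell\,dx$. By hypothesis, both converge near $\pm1$. So \eqref{W} is equivalent to $\ell\in L^1_{\rm loc}(\Omega)$, and thus to $\log y_1\in L^1_{\rm loc}(\Omega)$.

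(b) Here constants may also depend on $\Gamma$. Let
$$\Gamma_\rho=\{x\in\Omega;\ {\rm dist}(x,\Gamma)<\rho\},\qquad S(\rho)=\int_0^\rho\sigma(s)\,ds.$$
We claim that $\mu(\Gamma_\rho)$ is comparable to $S(\rho)$ for small $\rho$.

If $\Gamma=\partial\Omega$, the upper bound follows from Hardy's inequality. The lower bound holds because $\Gamma_\rho$ contains a ball of radius $\rho/2$.

Let $\Gamma\subset\Omega$. By a partition of unity, local flattening and Poincar\'e's inequality, the upper bound reduces to the estimate
$$\int_{|\xi|<\rho}v^2d\xi\le CS(\rho)\|v\|^2_{H^1(\mathbb R^n)}$$
on the normal slices. For $n\ne2$ this follows from the H\"older and Sobolev inequalities. For $n=2$, use H\"older's inequality and $\|v\|_{L^p}\le C\sqrt p\,\|v\|_{H^1}$ with $p=\log(1/\rho)$.

For the lower bound, fix a small $\rho_0$ and test with $\chi({\rm dist}(x,\Gamma))$, where $\chi=1$ on $[0,\rho]$. Let $\chi$ decrease to $0$ linearly on $[\rho,\rho_0]$ if $n=1$, logarithmically on $[\rho,\rho_0]$ if $n=2$, and linearly on $[\rho,2\rho]$ if $n\ge3$. The Dirichlet integrals are $O(1)$, $O(1/\log(1/\rho))$ and $O(\rho^{n-2})$, respectively, while $|\Gamma_\rho|$ is comparable to $\rho^n$. This proves the claim.

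Up to a null set, $\{\ell>s\}=\Gamma_{\rho(s)}$, where $\rho(s)=\sup\{\rho;\ q(\rho)>s\}$ and $\sup\emptyset=0$. We have $\rho(s)\to0$ as $s\to\infty$, and Fubini's theorem gives
$$\int_0^\infty S\big(\min\{\rho(s),\tfrac12\}\big)ds=\int_0^{1/2}q(\rho)\sigma(\rho)d\rho.$$
Assertion (b) follows.
\end{proof}

For $y_1=e^{-1/|x|}$, estimate \eqref{1d} gives $\mu(\{y_1<r\})\sim1/\log(1/r)$ as $r\to0$. Thus $T_*=\infty$, and \eqref{rate} yields \eqref{ex}.

\begin{proof}[Proof of Theorem \ref{t3}] Take $a=1$, $L=0$, $h=0$ and $w_r=w(\cdot,r)$. If $r\le\eta$, then $w_r\eta\le z$. If $r>\eta$, then $z\le w_r\eta\le r$. So both \eqref{A} and \eqref{B} hold, and Lemmas \ref{l3} and \ref{l4} give \eqref{rate} for every $t$ before the extinction time $T_*$.

If \eqref{W2} holds, it follows that $T_*\le I+C\sqrt{1+I}$. Conversely, if $T_*<\infty$, Lemma \ref{l3} on $(0,T_*)$ gives \eqref{W2} and $T_*\ge I-C\sqrt{1+I}$.
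\end{proof}

\end{document}
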